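# How Far from Nested Are the Most Dispersed Subsets of Random Points in $\mathbb R^d$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out of $N$ individuals with $d$ traits each, one selects the $M$ whose sum of squared pairwise distances is largest. With a single trait, the optimal subsets of successive sizes are nested and a greedy rule finds them. With several traits, passing from $M$ to $M+1$ may force some of the selected individuals out. We ask how many leave when the traits are random and $M/N$ stays away from $0$ and $1$. For independent standard Gaussian traits, we prove that this number is bounded in probability, with a stretched exponential tail, uniformly in both $N$ and $d$. In the same sense, all subsets that no single exchange can improve agree outside a bounded number of points. Both statements extend to rotationally invariant laws with light tails and a regular radial density. For Gaussian traits, the greedy algorithm also finds all but a bounded number of the optimal points. These errors do not vanish: for fixed $d\ge2$ and each $k\geq0$, the probability that exactly $k$ individuals leave stays bounded away from zero, and so does the probability that greedy makes exactly $k$ mistakes on Gaussian traits.

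## 1. Introduction

Suppose that a committee of $M$ members has been chosen from $N$ candidates so that their traits are as spread out as possible, and that one more seat is then created. Is it enough to appoint a new member, or must the committee be rebuilt?

Cunden, Cuppone, Gramegna and Vivo [1] study this selection problem for random traits in $\mathbb R^d$, measuring dispersion by the sum of squared pairwise distances. They observe that for $d=1$ the optimal subsets are nested, and they show by a planar example that for $d>1$ an extra seat can cause a global rearrangement. Their mean-field and replica calculations predict that, for rotationally invariant traits, the optimum is approximately the exterior of a ball. They test this prediction with the greedy heuristic of [2], whose outputs are nested by construction.

The mean-field picture does not tell how large the rearrangements are, or how many points greedy gets wrong. Heuristically, the fluctuations of the centroid alone move about $\sqrt N$ points across the boundary of the ball, and these points compete with one another.

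The closest rigorous results we know of concern the optimal value. The problem is NP-hard already in $\mathbb R^3$ [3]. Any subset that no single exchange improves achieves a fraction $1-4/M$ of the maximum [4]. For quadratic knapsack problems with independent random profits, a simple heuristic achieves a fraction $1-o(1)$ [5]. For the *linear* knapsack problem, it is a classical idea that the optimum differs from the greedy solution only within a small core of items [6, 7]. There, however, the items do not interact through the objective.

In this paper we describe the optimal subset at the level of single points. For $M$ proportional to $N$ and a class of rotationally invariant laws, we show that the rearrangement is bounded in probability, uniformly in $N$ and $d$. For Gaussian traits, the optimal subset is an initial segment of the greedy sequence up to a bounded number of points. Thus the one-dimensional picture of [1] survives up to a bounded error, even when the traits far outnumber the individuals. In each fixed dimension $d\geq2$, we also show that this error takes every value with non-vanishing probability.

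The proof examines thinner and thinner shells around the boundary of the optimal set. At each scale we correct the centre of the shell using only points already set aside, so that the remaining points stay independent. This conditioning comes from the statistically equivalent blocks of Tukey and Fraser [8, 9]. The summation of exchange inequalities along a matching, in Lemma 1, is the standard local search argument also used in [4].

### 1.1 Outline of the paper

Section 2 fixes the notation and states the results. Section 3 contains two deterministic estimates, one for locally optimal subsets and one for the greedy algorithm. In Section 4 we show that their hypotheses hold at every scale, and deduce the upper bounds. Section 5 proves the lower bounds, and Section 6 lists some open questions. The Appendices collect standard probabilistic tools and the analysis of greedy on the largest scale.

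## 2. Problem setting

### 2.1 Optimal, locally optimal and greedy subsets

Let $X_1,\dots,X_N$ be independent points in $\mathbb R^d$ with an absolutely continuous law $\mu$. For a set $S$ of points, write $\Sigma(S)=\sum_{i\in S}X_i$. Its dispersion is

$$
D(S)=\sum_{i,j\in S}|X_i-X_j|^2=2|S|\sum_{i\in S}|X_i|^2-2|\Sigma(S)|^2 . \tag{1}
$$

We denote by $S_M$ the maximiser among sets of size $M\ge 2$. Ties have probability zero and are ignored. A set is *locally optimal* if no exchange of one member for one non-member increases $D$.

The greedy algorithm of [1, Section 6] starts from the point with the largest sum of squared distances to all the others. It then repeatedly adds the point that increases $D$ most, which is the remaining point farthest from the current centroid. We write $G_n$ for the set of its first $n$ picks, with $G_n=\emptyset$ for $n\le0$ and $G_n=G_N$ for $n\ge N$.

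### 2.2 Distribution of the traits

Define $R$ by $\Pr(|X|>R)=M/N$, and let $\rho$ be the density of $\xi=(|X|^2-R^2)/\sqrt d$. We assume that, for some constant $C_0$:

- **(A1)** $\mu$ is rotationally invariant and $d/C_0\le R^2\le C_0d$.
- **(A2)** On $[-1/C_0,1/C_0]$, the function $\rho$ is $C_0$-Lipschitz and takes values in $[1/C_0,C_0]$.
- **(A3)** $\Pr(|\xi|>t)\le C_0\exp(-t^{1/C_0})$ for all $t>0$.

Note that (A2) keeps $M/N$ away from $0$ and $1$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $C_0$. In particular, they do not depend on $N$ or $d$.

**Example 1 (Gaussian density).** Let $\mu$ be the standard Gaussian law and $\varepsilon\le M/N\le1-\varepsilon$. Then (A1)–(A3) hold for all $d\ge1$, with $C_0$ depending only on $\varepsilon$. Indeed, for each $d$ the density of $|X|^2$ is smooth and positive on $(0,\infty)$. As $d\to\infty$, Stirling's formula shows that the density of $(|X|^2-d)/\sqrt d$ and its derivative converge locally uniformly to those of $\mathcal N(0,2)$. The tail bound follows from (T5) in Appendix A.

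**Example 2 (Uniform distribution in a ball).** For the uniform law on the unit ball and $\varepsilon\le M/N\le1-\varepsilon$, the assumptions hold with $C_0$ depending on $\varepsilon$ and $d$.

### 2.3 Main results

**Theorem 1 (Bounded rearrangements).** *Assume (A1)–(A3) and let $k\ge1$. With probability at least $1-Ce^{-k^c}$, there are sets $F$ and $A$ with $|A|\le k$ such that every locally optimal set $S$ of size $M$ or $M+1$ satisfies*

$$F\subseteq S\subseteq F\cup A .$$

*In particular, $|S_M\setminus S_{M+1}|\le k$, and there are at most $2^k$ locally optimal sets of size $M$.*

**Theorem 2 (Greedy is almost exact).** *Let $\mu$ be standard Gaussian, $d\geq1$, $\varepsilon\le M/N\le1-\varepsilon$, and let $k\ge1$ be an integer. With probability at least $1-Ce^{-k^c}-Ce^{-c\sqrt{\log N}}$,*

$$
G_{M-k}\subseteq S_M\subseteq G_{M+k}
\qquad\text{and}\qquad
D(S_M)-D(G_M)\le Ck^2\sqrt d .
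$$

*The constants depend only on $\varepsilon$.*

On this event, the optimum is recovered by an exhaustive search among $2k$ consecutive greedy picks. Since $D(S_M)$ is of order $N^2d$, the relative error of greedy is $O(N^{-2}d^{-1/2})$ in probability.

**Theorem 3 (Every error occurs).** *Fix $d\ge2$ and an integer $k\ge0$, and assume (A1)–(A3). There is $p=p(d,k,C_0)>0$ such that, for all large $N$,*

$$\Pr\big(|S_M\setminus S_{M+1}|=k\big)\ge p .$$

*If $\mu$ is standard Gaussian, then also $\Pr\big(|G_M\setminus S_M|=k\big)\ge p$.*

The probability that greedy is exactly optimal was estimated numerically in [1] for $N=10$. For Gaussian traits in fixed dimension $d\ge2$, Theorem 3 shows that it stays away from both $0$ and $1$ as $N\to\infty$.

The exponents in the proofs are chosen for convenience and have not been optimised.

## 3. Fixed traits – Deterministic estimates

### 3.1 Local fields and blocks

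We choose units in which the points near the sphere of radius $R$ have mean spacing one. Set

$$
\lambda=\frac{2N\rho(0)}{M\sqrt d},\qquad
\phi_v(x)=\lambda\Big(\frac M2|x|^2-v\cdot x\Big),\qquad
y_i=\phi_0(X_i).
$$

Both $\lambda\sqrt d$ and $\lambda R$ lie between $c$ and $C$. With $\theta_0=\lambda MR^2/2$, we have $\phi_0(X)=\theta_0+N\rho(0)\xi$.

Define the couplings $J_{ij}=\lambda X_i\cdot X_j$ for $i\ne j$, and $J_{ii}=0$. Writing $1_S$ for the indicator vector of $S$, define the energy and the local fields by

$$
H(S)=\sum_{i\in S}y_i-\tfrac12 1_S^{\top}J1_S,\qquad
h_i(S)=y_i-(J1_S)_i=\phi_{\Sigma(S\setminus i)}(X_i).
$$

Then $H(S\cup j)-H(S)=h_j(S)$ for $j\notin S$. If $|S|=M+m$, equation (1) becomes

$$
\frac\lambda4D(S)=H(S)+\frac{m-1}{M}\sum_{i\in S}y_i . \tag{2}
$$

Consequently, a greedy step from $S$ maximises $h_j(S)+\frac mM y_j$ over $j\notin S$. Replacing $i\in S$ by $j\notin S$ lowers $\frac\lambda4D$ by

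$$
\ell_S(i,j)=h_i(S)-h_j(S)-J_{ij}+\frac{m-1}{M}(y_i-y_j). \tag{3}
$$

A *block* consists of a set $F$ of accepted points and a disjoint set $A$ of active points. The active points are labelled by consecutive integers in such a way that the prefixes

$$P_m=F\cup\{i\in A:\ i\le m\}$$

have size $M+m$ when $m$ is a label. We identify active points with their labels, and write $J_A$ for the restriction of $J$ to $A$. A set $S$ of size $M+m$ has *depth at most $t$* if

$$P_{m-t}\subseteq S\subseteq P_{m+t}.$$

### 3.2 Geometry of locally optimal subsets

**Lemma 1.** *Let $0<a\le1\le\Lambda\le E$. Suppose that in a block $|J_{ij}|\le\Lambda$ for $i,j\in A$, that $J_A\succeq-E\,\mathrm{Id}$, and that*

$$\ell_{P_m}(i,j)\ge a(j-i)-E\qquad\text{for all active }i\le m<j .$$

*Then every locally optimal $S$ of size $M+m$ with $F\subseteq S\subseteq F\cup A$ has depth at most $23\Lambda E/a^2$.*

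*Proof.* Let $z=1_S-1_{P_m}$ and $k=|S\setminus P_m|$. For $i\in P_m\setminus S$ and $j\in S\setminus P_m$ we have $\ell_S(j,i)\ge0$. By (3),

$$
a(j-i)-E\le\ell_{P_m}(i,j)+\ell_S(j,i)=(Jz)_i-(Jz)_j-2J_{ij}. \tag{4}
$$

Sum (4) along a perfect matching between $P_m\setminus S$ and $S\setminus P_m$. The differences $j-i$ add up to at least $k^2$, so

$$ak^2-kE\le-z^\top Jz+2k\Lambda\le4kE .$$

Hence $k\le5E/a$. For any single pair, (4) now gives $a(j-i)\le E+4k\Lambda+2\Lambda\le23\Lambda E/a$. Since $i\le m<j$, this bounds the depth. ∎

### 3.3 The greedy algorithm in a regular block

Consider a block with labels $-K+1,\dots,K$, where $K$ is a large multiple of $8$. Put

$$\Lambda=K^{0.005},\qquad E=K^{0.92},\qquad L=K^{0.97}.$$

We call the block *regular* if the following hold for some number $\theta$.

- **(R1)** $|h_i(P_m)-(\theta-i)|\le E$ for all $i\in A$ and $|m|\le K/2$.
- **(R2)** $J_A\succeq-E\,\mathrm{Id}$, and for all $i,j\in A$ we have $|J_{ij}|\le\Lambda$ and $\frac KM|y_i-y_j|\le E$.
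- **(R3)** If $S$ has size $M+m$ with $|m|\le K/2$ and depth at most $L$, then for all real $|t|\le3K/4$,
$$\#\{i\in A:\ h_i(S)>\theta-t\}\ge K+t-E .$$

Condition (R3) says that a moderate perturbation of a prefix barely reduces the number of large fields. It is what allows greedy to recover from earlier mistakes.

**Lemma 2.** *In a regular block, suppose that $G_{M+m}$ has depth at most $L$ for all $|m|\le K/2$. Then $G_{M+m}$ has depth at most $CK^{0.965}$ for all $|m|\le K/8$.*

*Proof.* **The energy deficit.** Let $S$ be any set as in (R3). Put $z=1_S-1_{P_m}$ and $k=|S\setminus P_m|\le L$. The deficit of $S$ is

$$
\mathcal E(S):=H(P_m)-H(S)=-z\cdot h(P_m)+\tfrac12z^\top Jz=-z\cdot h(S)-\tfrac12z^\top Jz .
$$

We have $\sum_i z_i=0$, $\sum_i iz_i\ge k^2$ and $z^\top Jz\ge-2kE$. On the support of $z$,

$$|h_i(S)-(\theta-m)|\le L+E+2k\Lambda\le4\Lambda L. \tag{5}$$

The two expressions for the deficit therefore give

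$$
-3E^2\le k^2-3kE\le\mathcal E(S)\le-z\cdot h(S)+kE\le9\Lambda L^2 . \tag{6}
$$

**The deficit grows slowly.** Write $\mathcal E_m=\mathcal E(G_{M+m})$. For $-K/2\le m<K/2$, the point $j$ added to $G_{M+m}$ is active. Define $\Delta_m$ by $h_j(G_{M+m})=\theta-m+\Delta_m$. By the greedy rule and (R2),

$$
h_i(G_{M+m})\le\theta-m+\Delta_m+E\qquad\text{for all }i\in A\setminus G_{M+m}. \tag{7}
$$

The set $G_{M+m}$ contains exactly $K+m$ active points. By (R3) with $t=m+2E$, some active point outside it has field above $\theta-m-2E$. Hence $\Delta_m\ge-3E$, and (R1) gives

$$
\mathcal E_{m+1}-\mathcal E_m=h_{m+1}(P_m)-h_j(G_{M+m})\le E-\Delta_m\le4E. \tag{8}
$$

**At some time the deficit is small.** Sum the first inequality of (8) over $-K/2\le m<-K/4$ and use (6). We find an $m_0$ in this range with

$$\Delta_{m_0}+E\le\Delta:=C\Lambda L^2/K=CK^{0.945}.$$

Take $S=G_{M+m_0}$ and $\tau=\theta-m_0+\Delta$. By (7), active points outside $S$ have field at most $\tau$. By (R3), at least $K+m_0-\Delta-E$ active points have field above $\tau$, and they all lie in $S$. Thus at most $2\Delta$ active points of $S$ have field at most $\tau$.

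Only these exceptional points contribute positively to $-z\cdot h(S)=\sum_iz_i(\tau-h_i(S))$. By (5), each contributes at most $5\Lambda L$. So (6) gives

$$\mathcal E_{m_0}\le10\Lambda L\Delta+LE\le CK^{1.92}.$$

**From deficit to depth.** By (8), $\mathcal E_m\le CK^{1.92}$ for all $m_0\le m\le K/2$. By (6), $|G_{M+m}\setminus P_m|\le CK^{0.96}$ for these $m$. Therefore

$$|h_i(G_{M+m})-(\theta-i)|\le CK^{0.965}\qquad(i\in A).$$

From time $m_0$ on, the label of each pick thus exceeds every available label by at most $CK^{0.965}$.

Let $|m|\le K/8$, and let $i>m-L$ be the smallest label missing from $G_{M+m}$. The active points of $G_{M+m_0}$ have labels at most $m_0+L<i$. The later picks were made while $i$ was available. Hence

$$P_{i-1}\subseteq G_{M+m}\subseteq P_{i+CK^{0.965}}.$$

Comparing sizes gives $i-1\le m\le i+CK^{0.965}$, which proves the claim. ∎

## 4. Any number of traits ($d\ge1$) – Multiscale approach

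Throughout this section we assume (A1)–(A3). We may take $N$ large, since Theorems 1 and 2 are trivial for bounded $N$ after increasing $C$. The standard facts (T1)–(T5) are stated in Appendix A.

### 4.1 Ordering by norm

*Block $0$* has $F=\emptyset$ and all points active, labelled $-M+1,\dots,N-M$ by decreasing norm.

**Lemma 3.** *With probability at least $1-e^{-N^c}$, the following hold in block $0$ for all $|m|\le2N^{0.9}$:*

1. $y_m=\theta_0-m+O(N^{0.6}+m^2/N)$;
2. $|\Sigma(P_m)|\le\sqrt d\,N^{0.6}$;
3. *every locally optimal set of size $M+m$ has depth at most $N^{0.8}$.*

*Proof.* Let $T(y)=N\Pr(\phi_0(X)>y)$. By (T4), $T(y_i)=M+i+O(N^{0.6})$ for all $i$. On the interval in (A2), $T'=-\rho(\xi)/\rho(0)$ is bounded and equals $-1+O(|\xi|)$. This gives the first claim. It also gives

$$y_i-y_j\ge c(j-i)-CN^{0.6}\qquad(i\le m<j) \tag{9}$$

when $|i|,|j|\le c_1N$, for a small constant $c_1$. The restriction can be dropped: truncating $i$ and $j$ to $[-c_1N,c_1N]$ does not increase $y_i-y_j$, and reduces $j-i$ by at most a constant factor.

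By (A3) we may assume $|X_i|^2\le CdN^{0.01}$ for all $i$. Given the norms, the directions are independent and uniform. So (T2)–(T4) yield the second claim, together with

$$|J_{ij}|\le N^{0.02},\qquad|(J1_{P_m})_i|\le N^{0.6},\qquad J\succeq-N^{0.6}\,\mathrm{Id}.$$

For the middle bound, condition also on $X_i$ and apply (T2) to the independent terms of the sum. By (3) and (9), Lemma 1 applies and bounds the depth by $CN^{0.62}$. ∎

The corresponding statement for greedy is proved in Appendix B.

**Lemma 4.** *In the setting of Theorem 2, with probability at least $1-Ce^{-c\sqrt{\log N}}$, the set $G_{M+m}$ has depth at most $N^{0.8}$ in block $0$ for all $|m|\le N^{0.9}$.*

### 4.2 Shrinking the block

Let $K_1$ be the largest power of $4$ not exceeding $N^{0.9}$, and let $K_{s+1}=K_s/4$. Put $v_0=0$ and $\gamma=\lambda R^2/d\le C$. Given block $s-1$, ordered by decreasing $\phi_{v_{s-1}}$, use its prefixes to define

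$$
F_s=P_{-K_s},\qquad A_s=P_{K_s}\setminus P_{-K_s},\qquad
v_s=v_{s-1}+\frac{\Sigma(F_s)-v_{s-1}}{1+\gamma}. \tag{10}
$$

*Block $s$* is $(F_s,A_s)$, with $A_s$ relabelled $-K_s+1,\dots,K_s$ by decreasing $\phi_{v_s}$, that is, by decreasing distance from $v_s/M$.

Moving the centre changes which points are accepted next, and this pushes the centroid back. The factor $1+\gamma$ in (10) anticipates that reaction.

Let $W_s$ be the open interval between the values of $\phi_{v_{s-1}}$ at the points labelled $K_s+1$ and $-K_s$ in block $s-1$. Let $\theta_s$ be its midpoint. We call stage $s$ *admissible* if

$$
\frac{|\Sigma(F_s)-v_{s-1}|}{\sqrt d}\le K_s^{0.91},\qquad
\big||W_s|-2K_s\big|\le K_s^{0.91},\qquad
|\theta_s-\theta_{s-1}|\le K_s^{0.91}. \tag{11}
$$

Stage $1$ is admissible on the event of Lemma 3, because $K_1^2/N\le K_1^{0.9}$.

Let $\mathcal F_s$ be the $\sigma$-field that records the points outside $A_s$, their original indices, and when and on which side each was removed. It determines $v_t$ and $W_t$ for $t\le s$, and hence whether these stages are admissible. By (T1), given $\mathcal F_s$, the points of $A_s$ listed by original index are independent with law

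$$\nu=\mu\big(\,\cdot\mid\phi_{v_{t-1}}(X)\in W_t\ \text{ for all }t\le s\big).$$

### 4.3 From one scale to the next

**Proposition 5.** *Suppose that stages $1,\dots,s$ are admissible and that $K=K_s$ exceeds a large constant. Given $\mathcal F_s$, the following hold with probability at least $1-e^{-K^c}$.*

1. *Block $s$ is regular, and stage $s+1$ is admissible.*
2. *The labels of each point of $A_s$ in blocks $s-1$ and $s$ differ by at most $E$.*
3. *$|\phi_{v_s}(X_i)-(\theta_s-i)|\le E$ for $i\in A_s$, and $|\Sigma(P_m)-v_s|\le\sqrt d\,E$ for $|m|\le K/2$.*

*Proof.* Drop the index $s$, and write

$$v=v_{s-1},\qquad b=v_s-v,\qquad \kappa=2K/|W|=1+O(K^{-0.09}).$$

Then $|b|\le\sqrt dK^{0.91}$ and $\Sigma(F)-v_s=\gamma b$. We shall discard polynomially many events in $K$, each of probability at most $e^{-K^c}$.

**Step 1: the law of an active point.** The law $\nu$ lives on the shell $\{\phi_0\in W_1\}$, where $|\xi|\le CK_1/N\le CK^{-0.1}$. This gives the last condition in (R2), and

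$$|x|=R\,(1+O(K^{-0.1})). \tag{12}$$

Use the coordinates $u=x/|x|$ and $\eta=\phi_v(x)$. Since $|v|\le C\sqrt dK_1$, along each ray in the shell

$$\frac{\mathrm d\phi_v}{\mathrm d\phi_0}=1-\frac{u\cdot v}{M|x|}=1+O(K^{-0.1}).$$

So $x\mapsto(\eta,u)$ is injective on the shell. By (A2), it carries $\mu$ to a measure with density $(1+O(K^{-0.1}))/N$ on its image, relative to Lebesgue measure times the uniform law on the sphere.

Call $u$ good if $|u\cdot(v_t-v_{t-1})|\le K_t^{0.92}$ for all $1\le t<s$. By (11) and (T2), the other directions have measure at most

$$\sum_{t<s}2\exp(-K_t^{0.02}/2)\le K^{-0.1}.$$

On a good ray in the shell, $|\phi_v-\phi_{v_{t-1}}|\le CK_t^{0.92}$ for $t<s$. By (11), the interval $W$ lies inside $W_t$, at distance at least $K_t/2$ from its endpoints. Taking $t=1$ shows that every $\eta\in W$ is attained on the ray. The other values of $t$ show that the corresponding point meets all the conditions defining $\nu$.

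Thus these conditions describe a subset of $W\times\mathbb S^{d-1}$ that contains every pair with good $u$. If $\pi$ is the uniform law on $W\times\mathbb S^{d-1}$, it follows that

$$\nu\le(1+CK^{-0.1})\,\pi . \tag{13}$$

In particular, the direction of an active point has density at most $2$. By (12), (T2) and (T3),

$$
|J_{ij}|\le\Lambda,\qquad J_A\succeq-C\sqrt K\,\mathrm{Id},\qquad\|J_A\|\le C\big(\sqrt K+K/\sqrt d\big). \tag{14}
$$

In (T3), the failure probability $2e^{-4K}$ absorbs the density factor $2^{2K}$. This completes (R2).

**Step 2: linear response.** For $|w|\le\sqrt dK^{0.98}$ and $|t|\le0.9K$, let $\mathcal B=\{x:\phi_{v+w}(x)>\theta-t\}$. We claim that

$$
2K\nu(\mathcal B)=K+\kappa t+O(K^{0.9}),\qquad
2K\,\mathbb E_\nu[X1_{\mathcal B}]=-\kappa\gamma w+O(\sqrt dK^{0.9}). \tag{15}
$$

By (12) and (13), within these errors we may replace $\nu$ by $\pi$, and $X$ by $Ru$. We may also replace $\mathcal B$ by $\{\eta>\theta-t+\lambda R\,w\cdot u\}$, because the threshold for $\eta$ moves by $O(K^{-0.1}|w\cdot u|)$ and $\mathbb E_\pi|w\cdot u|\le K$.

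Given $u$, the last event has $\pi$-probability

$$\frac12+\frac{t-\lambda R\,w\cdot u}{|W|},$$

provided $\lambda R|w\cdot u|\le K/20$. By (T2), using this formula for all $u$ causes a mean absolute error $O(e^{-cK^{0.04}})$. Averaging with $\mathbb E u=0$ and $\mathbb E\,uu^\top=\mathrm{Id}/d$ gives (15).

**Step 3: the labels.** By (13) and (T4), an active point with label $i'$ in block $s-1$ has $\eta=\theta-i'+O(K^{0.91})$. By (T2), $|\lambda b\cdot X|\le K^{0.915}$ for all active points. Hence $\phi_{v_s}=\theta-i'+O(K^{0.915})$ at that point. Sorting does not increase the uniform distance to a decreasing sequence, so in terms of the new label $i$,

$$\phi_{v_s}(X_i)=\theta-i+O(K^{0.915}),\qquad|i-i'|\le CK^{0.915}. \tag{16}$$

This proves assertion 2 and the first half of assertion 3.

**Step 4: the prefix sums.** For integers $|t|\le0.9K$, put

$$A(t)=\{j\in A:\phi_{v_s}(X_j)>\theta-t\},\qquad Z_t=\Sigma(F\cup A(t))-v_s .$$

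By (15) with $w=b$, the mean of $Z_t$ is $(1-\kappa)\gamma b+O(\sqrt dK^{0.9})=O(\sqrt dK^{0.9})$. Then (T4) gives

$$|Z_t|\le C\sqrt dK^{0.9},\qquad|A(t)|=K+\kappa t+O(K^{0.9}). \tag{17}$$

For $|m|\le K/2$, the prefix $P_m$ differs from $F\cup A(\lfloor m/\kappa\rfloor)$ by $O(K^{0.9})$ points. Therefore

$$|\Sigma(P_m)-v_s|\le C\sqrt dK^{0.9}. \tag{18}$$

This completes assertion 3. With $m=-K/4$, it also gives the first condition of (11) at stage $s+1$.

The counts in (17) imply $\phi_{v_s}(X_i)=\theta-i/\kappa+O(K^{0.9})$ for $|i|\le K/2$. Thus $\theta_{s+1}=\theta+O(K^{0.9})$ and $|W_{s+1}|=|W|/4+O(K^{0.9})$. Since $\frac14K^{0.91}+CK^{0.9}\le(K/4)^{0.91}$ for large $K$, stage $s+1$ is admissible.

**Step 5: condition (R1).** Fix an active point $X$ by its original index, and remove its own term, if present, from $Z_t$. The resulting vector $Z_t'$ is independent of $X$, and $|Z_t'|\le|Z_t|+C\sqrt d$. By (T2) and (17), $|\lambda X\cdot Z_t'|\le K^{0.905}$.

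The field of this point relative to $F\cup A(t)$ is $\phi_{v_s}(X)-\lambda X\cdot Z_t'$. For $t=\lfloor m/\kappa\rfloor$, passing to $P_m$ changes it by $O(\Lambda K^{0.9})$. Together with (16),

$$h_i(P_m)=\theta-i+O(K^{0.915}), \tag{19}$$

which implies (R1).

**Step 6: condition (R3).** Let $S$ be as in (R3). We distinguish two ranges of $d$.

If $d\le\sqrt K$, then by (T4) every exterior $\mathcal B$ of a ball contains $2K\nu(\mathcal B)+O(K^{0.9})$ active points. By (18) and the depth bound, $w=\Sigma(S)-v$ has norm at most $\sqrt dK^{0.98}$. Moreover, $h_i(S)\ge\phi_{\Sigma(S)}(X_i)$ for every $i$. So (15) gives at least $K+\kappa t-CK^{0.9}\ge K+t-E$ active points with field above $\theta-t$.

If $d>\sqrt K$, then $\|J_A\|\le CK^{3/4}$ by (14). With $z=1_S-1_{P_m}$, we get $\sum_{i\in A}(Jz)_i^2\le CK^{5/2}$. Hence $|h_i(S)-h_i(P_m)|\le K^{5/6}$ for all but $CK^{5/6}$ active points, and (R3) follows from (19). ∎

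### 4.4 Proofs of Theorems 1 and 2

We may assume that $k\le N$ and that $k$ exceeds a large constant. Let $s_*$ be the first stage with $K_{s_*}\le k/2$, so that $K_{s_*}\ge ck^{0.9}$. The conclusions of Lemma 3, and of Proposition 5 for all $s\le s_*$, hold outside an event of probability at most

$$e^{-N^c}+\sum_{s\le s_*}e^{-K_s^c}\le Ce^{-k^{c'}}.$$

We claim that in each block $1\le s\le s_*$, every locally optimal set of size $M+m$ with $|m|\le K_s/2$ has depth at most $K_s^{0.97}$.

For $s=1$, Lemma 3 and assertion 2 of Proposition 5 bound the depth by $N^{0.8}+K_1^{0.92}\le K_1^{0.97}$. Suppose the claim holds for some $s<s_*$. By (3), (R1) and (R2), $\ell_{P_m}(i,j)\ge j-i-4E$. Lemma 1 therefore improves the depth to $CK_s^{0.925}$. If $|m|\le K_{s+1}/2$, the set then lies between $F_{s+1}$ and $F_{s+1}\cup A_{s+1}$. After relabelling, its depth is at most $CK_s^{0.925}+K_{s+1}^{0.92}\le K_{s+1}^{0.97}$.

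The claim follows by induction. It proves Theorem 1, with $F=F_{s_*}$ and $A=A_{s_*}$.

For Gaussian traits the same induction applies to the greedy sets, with Lemmas 4 and 2 in place of Lemmas 3 and 1. In block $s_*$ we obtain

$$G_{M-K/2}\subseteq P_{-K/2+L}\subseteq P_{-L}\subseteq S_M\subseteq P_L\subseteq P_{K/2-L}\subseteq G_{M+K/2}.$$

Finally, $S_M$ and $G_M$ both have depth at most $L$. By (2), (6) and (R2), $\frac\lambda4\big(D(S_M)-D(G_M)\big)\le CK^2$. Since $K\le k$ and $1/\lambda\le C\sqrt d$, Theorem 2 follows. ∎

## 5. Fixed number of traits ($d\ge2$) – Rearrangements of every size

We now prove Theorem 3. In this section constants may also depend on $d$ and $k$. We write $B(g,r)$ for the open ball with centre $g$ and radius $r$.

### 5.1 A configuration that forces $k$ replacements

Fix a unit vector $e$. For $k\ge1$, let $u_1=\dots=u_k=e$, and let $u_{k+1},\dots,u_{2k+1}$ be unit vectors different from $e$ with sum $ke$. For instance, take $k$ copies of a unit vector $u$ with $|e-u|=1/k$, together with $k(e-u)$. For $k=0$, let $u_1$ be any unit vector. Define

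$$\psi(I)=-\Big|\sum_{a\in I}u_a-ke\Big|^2,\qquad I_1=\{1,\dots,k\},\qquad I_2=\{k+1,\dots,2k+1\}.$$

The set $I_1$ is the only maximiser of $\psi$ among sets of size $k$, and greedy maximisation of $\psi$ selects its elements first. The set $I_2$ is the only maximiser among sets of size $k+1$. Indeed, for $k\geq1$, the equality $\psi(I)=0$ forces $\sum_{a\in I}(1-u_a\cdot e)=1$. These terms vanish on $I_1$, while on $I_2$ they are positive and add up to $1$.

Let $T$ be a set of $n$ points with centroid $g$, all at distance at least $r$ from $g$. Put

$$q=(2k+1)^2+3,\qquad x_i=n\Big(\frac{|X_i-g|^2}{r^2}-1\Big)+q,$$

so that $x_i\ge q$ on $T$. We say that the other points form a *trap* if $2k+1$ of them, indexed by $a$, satisfy

$$\Big|\frac{X_a-g}{|X_a-g|}-u_a\Big|\le\delta,\qquad|x_a-2k\,u_a\cdot e|\le\delta, \tag{20}$$

and all the rest lie in $B\big(g,r\sqrt{1-2q/n}\big)$, where $x_i<-q$. Here $\delta>0$ is a small constant.

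By (1) and translation invariance, maximising $D$ among sets of a given size is the same as maximising

$$\sum_{i\in S}x_i-\sum_{i\in T}x_i-\frac{n}{r^2|S|}\Big|\sum_{i\in S}(X_i-g)\Big|^2 .$$

For $S=T\cup I$, with $I$ a set of points from (20), this equals $k^2+\psi(I)+O(\delta+1/n)$. For every other $S$ it is at most $(2k+1)^2-q=-3$. At each size $|I|\le k+1$, the maximum of $k^2+\psi$ is at least $-1$, and so is its value along the greedy sequence. Hence, for small $\delta$ and large $n$, a trap implies

$$S_{n+k}=T\cup I_1,\qquad S_{n+k+1}=T\cup I_2. \tag{21}$$

If moreover $T=G_n$, greedy picks $I_1$ and then one point of $I_2$, so that

$$|G_{n+k+1}\setminus S_{n+k+1}|=k. \tag{22}$$

Call $(g,r)$ *central* if $|g|+|r-R|\le N^{-0.05}$. By (A1) and (A2), the density of $\mu$ is then bounded above and below near the sphere $\partial B(g,r)$. For $n=M+O(1)$, each region in (20) has measure at least $c/N$, and shells of width $O(1/N)$ around this sphere have measure $O(1/N)$.

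### 5.2 Optimal subsets

Let $n=M-k$. For a set $T$ of size $n$, let $g$ be its centroid and $r=\min_{i\in T}|X_i-g|$. By Lemma 3, the pair $(g,r)$ of $T=S_n$ is central with probability at least $1/2$.

Suppose that $T$ is optimal and that a point outside it is at distance $r'$ from $g$. Exchanging it with the member closest to $g$ cannot increase $D$, which gives $r'^2-r^2\le(r'+r)^2/n$. Thus $r'\le r_+:=r\frac{n+1}{n-1}$. Taking expectations over a fixed set $T$ of original indices,

$$\binom Nn\,\mathbb E\Big[1_{\rm central}\ \mu\big(B(g,r_+)\big)^{N-n}\Big]\ge\frac12. \tag{23}$$

Given the points of $T$, with $(g,r)$ central, the others form a trap with probability at least

$$\binom{N-n}{2k+1}\Big(\frac cN\Big)^{2k+1}\mu\Big(B\big(g,r\sqrt{1-2q/n}\big)\Big)^{N-n}\ge c'\,\mu\big(B(g,r_+)\big)^{N-n}.$$

By (21), a trap determines $T=S_M\cap S_{M+1}$, so the trap events for different $T$ are disjoint. Summing over $T$ and using (23) proves the first statement of Theorem 3.

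### 5.3 Greedy subsets

Let $\mu$ be standard Gaussian and $n=M-k-1$. As shown in Appendix B, we may start greedy from the point of largest norm, at a cost $o(1)$ in probability. Let $g_t$ be the centroid of $G_t$, with $g_0=0$, and let $r_t$ be the distance from the $t$-th pick to $g_{t-1}$. Put

$$B_t=B(g_{t-1},r_t),\qquad\Omega_t=B_1\cap\dots\cap B_t. \tag{24}$$

We claim that there is a constant $C_1$ such that, with $r=r_n-C_1/N$ and with probability at least $1/2$, the pair $(g_n,r)$ is central and

$$B(g_n,r)\subseteq\Omega_n\subseteq B(g_n,r+C/N). \tag{25}$$

Work on the events of Section 4.4 and Appendix B, with $K_{s_*}$ a large constant. Lemmas 3 and 4 give $|g_n|+|r_n-R|\le CN^{-0.2}$, so the pair is central. The second inclusion in (25) follows from $|g_n-g_{n-1}|=r_n/n$.

For the first inclusion we must show $B(g_n,r)\subseteq B_t$ for all $t\le n$. When $t\le M-K_1/2$, this follows from (31) in Appendix B. For any other $t\le n$, take the last stage $s\le s_*$ with $t>M-K_s/2$. Then $K_s\le C(n-t+1)$.

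In block $s$ the greedy sets have depth at most $L=K_s^{0.97}$, so the $t$-th pick has label $t-M+O(L)$. By assertion 3 of Proposition 5 and the bound $|v_s|\le CK_1$, the centroids $g_{t-1}$, $g_{n-1}$ and $g_n$ all equal $v_s/M+O(L/N)$. The same assertion gives

$$\frac{\lambda M}2\,|X_i-v_s/M|^2=\text{const}-i+O(L)\qquad(i\in A_s).$$

Applying this to the $t$-th and $n$-th picks,

$$r_t-|g_{t-1}-g_n|\ge r_n+\frac{c(n-t)-CK_s^{0.97}}N\ge r_n-\frac{C_1}N .$$

This proves (25).

The event in the claim depends only on the first $n$ picks. None of them lies in $\Omega_n$, so all are at distance at least $r$ from $g_n$. Given these picks, the other points are independent with law $\mu(\cdot\mid\Omega_n)$, by (T1). By (25), they form a trap with probability at least

$$\binom{N-n}{2k+1}\Big(\frac cN\Big)^{2k+1}\Big(1-\frac CN\Big)^N\ge c' .$$

Equation (22) completes the proof of Theorem 3. ∎

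## 6. Conclusion and Outlook

We asked whether the global rearrangements pointed out in [1] occur in large random populations. Under (A1)–(A3), they occur only with vanishing probability: one extra seat displaces a number of members that is bounded in probability, uniformly in the dimension. For Gaussian traits the greedy sequence describes the optimum to the same accuracy. This supports its use in [1] to sample the typical fluctuations of the maximal dispersion, although our error probabilities are too large to cover the large deviation regime. In each fixed dimension $d\ge2$, exact nesting fails with non-vanishing probability.

Several questions remain. We have not shown that $|S_M\setminus S_{M+1}|$ has a limit law, and our tail exponent is unlikely to be sharp. The lower bounds are proved for fixed $d$, and we expect them to persist as $d\to\infty$. Finally, the argument relies on the spread of the norms. For points on a sphere, (1) reduces the problem to minimising $|\Sigma(S)|$, a vector form of number partitioning, and there we expect a positive fraction of the members to be replaced at each step.

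## Appendix A. Generalities on order statistics and concentration

**(T1) Conditioning** [8, 9]. Take $n$ independent points with law $\nu$, and a function $\phi$ such that $\phi(X)$ has no atoms. Reveal the indices and positions of prescribed numbers of points with the highest and the lowest values of $\phi$. The others are then independent, with law $\nu$ conditioned on $\phi$ lying between the two revealed groups. This can be iterated, each new function depending on what has been revealed. If only the highest point is revealed, the $\nu$-measure of the remaining region is distributed as the largest of $n$ independent uniform variables on $[0,1]$.

**(T2) Directions.** If $u$ is uniform on $\mathbb S^{d-1}$, then $\mathbb E\,e^{\sqrt d\,u\cdot w}\le e^{|w|^2/2}$. In particular, $\Pr(\sqrt d\,|u\cdot w|>t|w|)\le2e^{-t^2/2}$.

**(T3) Gram matrices** [10, Theorems 5.39 and 5.58]. With probability at least $1-2e^{-2n}$, the Gram matrix $\Gamma$ of $n$ independent uniform directions satisfies

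$$\|\Gamma-\mathrm{Id}\|\le C\big(\sqrt{n/d}+n/d\big).$$

On this event, $\sqrt d\,(\Gamma-\mathrm{Id})\succeq-C\sqrt n\,\mathrm{Id}$ for every $d$. For $d\ge n$ this follows from the norm bound, and for $d<n$ from $\Gamma\succeq0$.

**(T4) Concentration** [11]. For a class of sets of Vapnik–Chervonenkis dimension $V$, the empirical measure of $n$ independent points is uniformly within $x$ of their law, except with probability $8(n+1)^Ve^{-nx^2/32}$. Half-lines $(y,\infty)$ have $V=1$, and balls in $\mathbb R^d$ have $V=d+1$. For independent vectors with $|Y_i|\le B$, the bounded differences inequality gives

$$\Pr\Big(\Big|\sum_{i=1}^n(Y_i-\mathbb EY_i)\Big|>B\sqrt n+x\Big)\le e^{-x^2/(2nB^2)}.$$

**(T5) Gaussian measure.** For the standard Gaussian law, $\mu(B(g,r))\le\mu(B(0,r))$ by Anderson's inequality [12]. Also, $\Pr\big(\big||X|^2-d\big|>2\sqrt{dx}+2x\big)\le2e^{-x}$ [13].

## Appendix B. The greedy algorithm on the largest scale

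We prove Lemma 4. Each event discarded below has probability at most $Ce^{-c\sqrt{\log N}}$.

Let $f$ be the density of $|X|^2$, and define $Q$ by $\Pr(|X|^2>Q(p))=p$. For $p<p'\le1-\varepsilon/4$,

$$c\sqrt d\,(p'-p)\le Q(p)-Q(p')\le C\sqrt d\,\log(p'/p). \tag{26}$$

The first inequality holds because $f\le C/\sqrt d$ in this range. The second holds because the hazard rate $f(w)/\Pr(|X|^2>w)$ is at least $c/\sqrt d$ there. Indeed, it is non-decreasing for $d\ge2$, by log-concavity, and at least $1/2$ for $d=1$. By (T5), with probability at least $1-N^{-2}$,

$$\max_i|X_i|^2\le d+C\sqrt{d\log N}+C\log N. \tag{27}$$

**The first pick.** The first pick maximises

$$|X_i|^2-\frac2{N-2}\,X_i\cdot\sum_{j\ne i}X_j .$$

By the Gaussian tail bound and (27), the second term is at most $\sqrt dN^{-1/3}$ in absolute value for all $i$.

The second largest squared norm lies in an interval of the form $[d,d+C\sqrt d\log N]$. On such intervals $|(\log f)'|\le C\log N/\sqrt d$. Integrating $f$ over a length $\sqrt d/\log N$ shows that the hazard rate obeys the same bound. By (T1), the two largest squared norms are therefore within $2\sqrt dN^{-1/3}$ of each other with probability $O(N^{-1/3}\log N)$.

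We may thus start the algorithm from the point of largest norm. We do so from now on, with the notation of (24).

**The centroid stays near the origin.** By (T1), $U_t=1-\mu(\Omega_t)$ is distributed as the $t$-th smallest of $N$ independent uniform variables. So is $U_t'$, defined by letting $Q(U_t')$ be the $t$-th largest squared norm. The binomial Chernoff bounds give, for all $t$,

$$|\log(NU_t/t)|+|\log(NU_t'/t)|\le\frac{C\log N}{\sqrt t}. \tag{28}$$

Since $\Omega_t\subseteq B_t$, Anderson's inequality gives $r_t^2\ge Q(U_t)$. Adding the picks one at a time yields the identity

$$\sum_{i\in G_t}|X_i|^2-t|g_t|^2=\sum_{l\le t}\frac{l-1}{l}\,r_l^2 .$$

For $t\le(1-\varepsilon/2)N$, it follows from (26)–(28) that

$$t|g_t|^2\le\sum_{l\le t}\big(Q(U_l')-Q(U_l)\big)+\sum_{l\le t}\frac{r_l^2}l\le C\sqrt{dt}\,\log N+Cd\log^2N.$$

In particular,

$$|g_t|\le C\sqrt d\,t^{-1/4}\log N. \tag{29}$$

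As long as a point $j$ has not been picked, the run agrees with the run on the population without $j$, which is independent of $X_j$. A union bound gives $|X_j\cdot g_t|\le3\sqrt{\log N}\,|g_t|$ for all $t$ and all $j\notin G_t$. Hence, for $t\le(1-\varepsilon/2)N$, the squared norm of pick $t+1$ is within

$$C\sqrt d\,t^{-1/4}\log^{3/2}N \tag{30}$$

of the largest squared norm still available.

**The earliest picks.** Let $t_1=\lceil\log^8N\rceil$, $R_0^2=Q(\varepsilon/2)$ and $R_1^2=Q(\varepsilon/4)$. By (26), $R_1^2-R_0^2\ge c\sqrt d$. The bound (30) is too weak for the first $t_1$ picks, so we show directly that they have norm at least $R_0$.

Let $B=B(g,r)$ be any ball with $\mu(B^c)\le2t_1/N$ and $|g|^2\le C(d+\log N)$. We claim that

$$\mu\big(B(0,R_0)\setminus B\big)\le\frac{Ct_1}N\,e^{-c\sqrt{\log N}},$$

and that this set is empty if $R_0<\sqrt{\log N}$.

If $g=0$, the set is empty. Otherwise put $e=-g/|g|$ and $\tau(a)=(r^2-|g|^2-a^2)/(2|g|)$. Then $x\notin B$ exactly when $x\cdot e\ge\tau(|x|)$. Write $\bar\Phi$ for the standard normal tail. The events $\{|X|\ge R_1\}$ and $\{|X\cdot e|\ge a\}$ are positively correlated, so by symmetry

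$$\frac{2t_1}N\ge\mu(B^c)\ge\frac\varepsilon4\,\bar\Phi\big(\max(\tau(R_1),0)\big).$$

Thus $\tau(R_0)\ge\tau(R_1)\ge\sqrt{\log N}$. The set in question lies in $\{x\cdot e\ge\tau(R_0)\}$, so it is empty unless $R_0\ge\sqrt{\log N}$. In that case $d\ge c\log N$ and $|g|\le C\sqrt d$, which gives $\tau(R_0)-\tau(R_1)\ge c$. The claim now follows from $\bar\Phi(x+a)\le e^{-ax}\bar\Phi(x)$ for $a,x\ge0$.

If $j$ is the $t$-th pick, then $X_j$ lies outside the $t$-th ball of the run without $j$. That ball is independent of $X_j$. By (T1) and (27), the first $t_1$ balls of that run satisfy the hypotheses of the claim, except with probability $CN^{-2}$. Summing over $j$ and $t\le t_1$, the probability that one of the first $t_1$ picks has norm below $R_0$ is at most $Ct_1^2e^{-c\sqrt{\log N}}+C/N$.

**The depth.** By (28), more than $\varepsilon N/5$ points have norm at least $R_1$, and at most $2\varepsilon N/3$ have norm at least $R_0$. For $t\ge t_1$, the quantity (30) is smaller than $R_1^2-R_0^2$. Hence all picks up to time $\varepsilon N/5$ have rank at most $2\varepsilon N/3$ in the order of decreasing norm.

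At later times, (30) is $O(\sqrt dN^{-1/4}\log^{3/2}N)$. By (26) and (28), squared norms whose ranks are at most $(1-\varepsilon/2)N$ and differ by at least $N^{0.8}/2$ are at least $c\sqrt dN^{-0.2}$ apart, which is larger.

Let $|m|\le N^{0.9}$, and let $i\le M+m+1$ be the smallest rank missing from $G_{M+m}$. It follows that every member of $G_{M+m}$ has rank at most

$$\max(i,2\varepsilon N/3)+N^{0.8}/2+1 .$$

This number must be at least $M+m$, so the maximum equals $i$. The depth is therefore at most $N^{0.8}$, which proves Lemma 4. ∎

**A consequence for fixed $d$.** Section 5.3 uses the fact that, for fixed $d$ and with probability tending to one,

$$B_t\supseteq B\big(0,R+N^{-0.15}\big)\qquad\text{for all }t\le M-K_1/2. \tag{31}$$

For $t\le t_1$, the claim above gives $B_t\supseteq B(0,R_0)$, and $R_0-R\ge c$. For $t_1<t\le\varepsilon N/5$, we have $r_t\ge R_1$, while $|g_{t-1}|=o(1)$ by (29). For the remaining $t$, equations (26) and (28) give $r_t^2\ge Q(U_t)\ge R^2+cN^{-0.1}$, while $|g_{t-1}|\le CN^{-1/4}\log N$. This proves (31).
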